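# On Metric Entropy, Polytopes, and the Classes of Distributions for Which the Benedek-Itai Conjecture Holds

Claude

*Autonomous unpublished manuscript*

## Abstract

In [2], Benedek and Itai conjectured that a concept class is learnable for a class of distributions iff its metric entropy is uniformly bounded over that class. Kulkarni [13] verified this for spheres and for finite unions of polytopes of distributions. The conjecture was later disproved in general [6], which leaves the problem of determining the classes of distributions for which it is true.

In this report, we solve this problem for all convex classes in Valiant's setting of polynomial sample size on $\{0,1\}^n$. The conjecture holds for a convex class iff the class is dominated, up to a polynomial factor and a small additive error, by an inscribed polytope with $2^{\mathrm{poly}}$ vertices. For an arbitrary class, we show that the conjecture holds for every subclass iff the class is dominated by a union of $2^{\mathrm{poly}}$ inscribed polytopes with polynomially many vertices each. This happens iff a dominating distribution can be learned from unlabeled samples. Finally, we determine exactly when one convex class of distributions makes more concept classes learnable than another.

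## 1 Introduction

In Valiant's framework [16], a concept is to be approximated from random labeled examples. Learnability is characterized by the VC dimension when the distribution of the examples is arbitrary [4], and by metric entropy when it is known [2]. Between these extremes, the learner knows only a class $\mathcal P$ containing the distribution. Benedek and Itai [2] conjectured that a uniform bound on the metric entropy over $\mathcal P$ is then necessary and sufficient. This amounts to saying that whatever can be learned by a learner who is told the distribution can also be learned by one who is not.

Kulkarni [13] proved the conjecture for two kinds of spheres and for finite unions of polytopes. Kulkarni and Vidyasagar [14] proved it for classes which are totally bounded, or have an interior point, in total variation. Dudley, Kulkarni, Richardson, and Zeitouni [6] found a counterexample, and further ones appear in [5, 12]. Hopkins et al. [12] placed learnability of a given pair $(C,\mathcal P)$ strictly between two forms of density estimation. Lechner and Ben-David [15] ruled out a broad family of combinatorial characterizations. To our knowledge, no condition on $\mathcal P$ has been shown to be both necessary and sufficient for the conjecture.

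We give such conditions when the instances are binary $n$-vectors and both sample size and entropy are required to be polynomial. The conclusion is that the polytopes of [13] are essentially the only examples, provided that they are allowed exponentially many vertices and are required only to dominate the class.

Section 2 contains definitions and standard facts. In Section 3 we compare several covering numbers. In particular, the entropy bound of [13] for a polytope, which is linear in the number of vertices, is replaced by one which is polylogarithmic. In Section 4 we characterize the convex classes for which the conjecture holds and apply the result to noisy inputs, bounded densities, and limited independence. In Section 5 we drop convexity and characterize the classes all of whose subclasses satisfy the conjecture. Section 6 answers, for convex classes, the other question raised in [13], namely when restricting the distributions enlarges the set of learnable concept classes. Section 7 states what remains open and mentions related work.

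## 2 Definitions and Previous Results

Let $X_n=\{0,1\}^n$ for $n\ge1$. A *concept class* is a sequence $C=(C_n)$ of nonempty collections of subsets of $X_n$. A *class of distributions* is a sequence $\mathcal P=(\mathcal P_n)$ of nonempty sets of probability measures on $X_n$. It is *convex* if every $\mathcal P_n$ is convex, and $\mathcal P'$ is a *subclass* if $\mathcal P'_n\subseteq\mathcal P_n$ for all $n$. When $n$ is fixed we often omit the subscript.

Throughout, $0<\epsilon<\frac12$ and $\log$ is to base 2. A quantity depending on $n$ and $\epsilon$ is called *polynomial* if it is at most $(n/\epsilon)^b$ for a constant $b$.

**Definition 1 (Polynomial Learnability)** *$C$ is* polynomially learnable *for $\mathcal P$ if for all $n,\epsilon,\delta$ there are an $m$, bounded by a fixed polynomial in $n,1/\epsilon,1/\delta$, and a function $f$ from labeled $m$-samples to subsets of $X_n$, with the following property. For every $P\in\mathcal P_n$ and $c\in C_n$, if the sample is drawn from $P^m$ and labeled by $c$, then with probability greater than $1-\delta$ the output $h$ of $f$ satisfies $P(h\Delta c)<\epsilon$.*

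No restriction is placed on computation. For fixed $n$, write

$$d_P(c,c')=P(c\Delta c'),\qquad v_{\mathcal P}(A)=\sup_{P\in\mathcal P}P(A),\qquad \rho_{\mathcal P}(c,c')=v_{\mathcal P}(c\Delta c').$$

Both $d_P$ and $\rho_{\mathcal P}$ are semi-metrics on the subsets of $X$.

**Definition 2 (Metric Entropy)** *For a semi-metric $\rho$, let $N(\gamma,C,\rho)$ be the least number of closed balls of radius $\gamma$, centered at arbitrary subsets of $X$, which cover $C$. Put $N(\gamma,C,P)=N(\gamma,C,d_P)$ and $N(\gamma,C,\mathcal P)=\sup_{P\in\mathcal P}N(\gamma,C,P)$. We say that $C$ has* polynomial entropy *for $\mathcal P$ if $\log N(\epsilon,C_n,\mathcal P_n)$ is polynomial.*

Requiring the centers to lie in $C$ would at most double the radius. In this setting the conjecture of [2] reads as follows.

**Conjecture 1** *$C$ is polynomially learnable for $\mathcal P$ iff $C$ has polynomial entropy for $\mathcal P$.*

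We say that the conjecture *holds for $\mathcal P$* if this equivalence is true for every concept class $C$.

**Definition 3 (Common Cover)** *A collection $H$ of subsets of $X$ is a* common $\gamma$-cover *if for every $P\in\mathcal P$ and $c\in C$ there is an $h\in H$ with $d_P(h,c)\le\gamma$. The least size of such a collection is denoted by $L(\gamma,C,\mathcal P)$.*

Directly from the definitions,

$$N(\gamma,C,\mathcal P)\le L(\gamma,C,\mathcal P)\le N(\gamma,C,\rho_{\mathcal P}).\tag{1}$$

Three elementary facts will be used repeatedly.

**(F1)** (Hoeffding [10].) Let $Z$ be a sum of independent variables whose ranges are intervals of lengths $a_i$, and let $t>0$. Then each of the events $Z\ge EZ+t$ and $Z\le EZ-t$ has probability at most $\exp(-2t^2/\sum a_i^2)$.

**(F2)** If $M$ independent events each have probability at most $1/M$, then the probability that at least $t$ of them occur is at most $\binom Mt M^{-t}\le 1/t!\le 2^{1-t}$.

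**(F3)** Every set $\mathcal P$ of distributions on $X_n$ contains a set of at most $(2^n/\gamma+1)^{2^n}$ *$\gamma$-representatives*. By this we mean that each $P\in\mathcal P$ has a representative $R$ with $|P(A)-R(A)|\le\gamma$ for all $A$. To see this, keep one member of $\mathcal P$ for each value taken by the vector $(\lfloor 2^nP(x)/\gamma\rfloor)_{x\in X}$.

The next proposition is the covering construction in Proposition 6 of [13].

**Proposition 1** *If $\rho=\max_{i\le k}d_{P_i}$, then $N(2\gamma,C,\rho)\le\prod_{i\le k}N(\gamma,C,P_i)$. The same bound holds for $N(2\gamma,C,Q)$ whenever $Q\in conv(P_1,\ldots,P_k)$.*

**Proof:** Choose a minimal cover for each $P_i$. An intersection of one ball from each cover has $\rho$-diameter at most $2\gamma$, and these intersections cover $C$. Also, $d_Q\le\rho$. ∎

The following relation between learners and covers is standard (compare [2, 11]).

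**Proposition 2** *$C$ is polynomially learnable for $\mathcal P$ iff $\log L(\epsilon,C_n,\mathcal P_n)$ is polynomial.*

**Proof:** The range of a learner with $\delta=\frac12$ is a common $\epsilon$-cover with at most $2^{(n+1)m}$ members. Conversely, let $H$ be a common $\frac\epsilon3$-cover and take $m>(8/\epsilon^2)\ln(2|H|/\delta)$ samples. By (F1), with probability greater than $1-\delta$ the empirical error of every $h\in H$ is within $\frac\epsilon4$ of its true error. A member with least empirical error then has error less than $\epsilon$. ∎

By (1), polynomial entropy is therefore always necessary, and only its sufficiency is in question. We will also need to know that a single polynomial can serve for many learning problems at once.

**Proposition 3** *For each $n$, let $\mathcal F_n$ be a nonempty collection of pairs $(C_n,\mathcal P_n)$ on $X_n$. Suppose that every sequence formed by choosing one pair from each $\mathcal F_n$ is polynomially learnable. Then there is a $b\ge1$ such that $\log L(\epsilon,C_n,\mathcal P_n)\le(n/\epsilon)^b$ for all $n$, all $\epsilon$, and all pairs in $\mathcal F_n$.*

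**Proof:** Otherwise, for each $j$ there are $n_j$, $\epsilon_j$, and a pair in $\mathcal F_{n_j}$ with $\log L>(n_j/\epsilon_j)^j\ge2^j$. Since $\log L\le2^{n_j}$, we have $n_j>j$. Pass to a subsequence on which the $n_j$ are distinct, and choose arbitrary pairs for the other values of $n$. By Proposition 2 the resulting sequence is not polynomially learnable. ∎

## 3 Relationships Between Metric Entropy and Common Covers

In this section $n$ is fixed. We prove two upper bounds and one lower bound for the quantities in (1).

The entropy bound in Proposition 1 grows linearly with $k$, so it is useful only for polynomially many vertices. However, it uses the entropy only at the vertices. Using the whole polytope gives an exponentially better dependence on $k$. The proof adapts a counting argument of Alon et al. [1] from real-valued coordinates to coordinates in semi-metric spaces, and combines it with the packing argument in Proposition 3 of [13].

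**Proposition 4** *Let $\rho=\max_{i\le k}d_{P_i}$, $\gamma>0$, and $N=N(\gamma,C,conv(P_1,\ldots,P_k))$. Then*

$$\log N(12\gamma,C,\rho)\le(1+6\log N)\log^2(3kN^2).$$

**Proof:** Put $W=3kN^2$. For each $i$, partition $C$ into at most $N$ nonempty *$i$-cells* of $d_{P_i}$-diameter at most $2\gamma$. A *split* is a triple $(i,U,V)$, where $U$ and $V$ are $i$-cells such that $d_{P_i}(c,c')>8\gamma$ for all $c\in U$ and $c'\in V$. There are at most $kN^2$ splits.

Let $S$ be a set of splits with distinct indices $i$. Say that $F\subseteq C$ *shatters* $S$ if, for every choice of one cell from each split of $S$, some member of $F$ lies in all the chosen cells. Let $u(F)$ be the number of sets shattered by $F$. Every nonempty $F$ shatters the empty set.

We first bound $u(F)$ from above. Suppose $S$ is shattered and $|S|=D\ge1$. Choose a concept $c_\sigma$ for each choice of cells $\sigma\in\{0,1\}^D$, and let $Q$ be the average of the $D$ distributions $P_i$ indexed by $S$. If $\sigma$ and $\sigma'$ differ in at least $D/4$ places, then $d_Q(c_\sigma,c_{\sigma'})>2\gamma$. By (F1), a $d_Q$-ball of radius $\gamma$ therefore contains at most

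$$\sum_{j<D/4}\binom Dj\le2^De^{-D/8}$$

of these concepts. Hence $N\ge e^{D/8}$, so $D\le6\log N$. It follows that

$$u(F)\le(kN^2+1)^{6\log N}\le W^{6\log N}.$$

Call $F$ *separated* if its members are pairwise more than $12\gamma$ apart in $\rho$. We show by induction that a separated $F$ with $|F|\ge W^j$ has $u(F)\ge2^j$. This is clear for $j=0$.

For $j\ge1$, form $\lfloor|F|/2\rfloor\ge|F|/3$ disjoint pairs from $F$. The two members of a pair are more than $12\gamma$ apart in some $d_{P_i}$, so their $i$-cells form a split. Some split $(i,U,V)$ arises from at least $|F|/W$ pairs. Thus $F\cap U$ and $F\cap V$ each have at least $W^{j-1}$ members.

Every set shattered by either of these subclasses is shattered by $F$. Such a set has no split with index $i$, because each subclass lies in a single $i$-cell. If $S$ is shattered by both subclasses, then $F$ also shatters $S\cup\{(i,U,V)\}$. Therefore

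$$u(F)\ge u(F\cap U)+u(F\cap V)\ge2^j.$$

Finally, a maximal separated $F$ is a $12\gamma$-cover of $C$. The two bounds on $u(F)$ give $\lfloor\log|F|/\log W\rfloor\le6\log N\log W$. Since $\log W\ge1$, the result follows. ∎

For a convex class, the last two quantities in (1) are comparable. This is an application of the majority vote argument from boosting [8], and it will be needed only in Section 6.

**Proposition 5** *If $\mathcal P$ is convex, then $N(3\gamma,C,\rho_{\mathcal P})\le L(\gamma,C,\mathcal P)^{13n}$.*

**Proof:** Let $H$ be a minimal common $\gamma$-cover and fix $c\in C$. By continuity, $\min_{h\in H}P(h\Delta c)\le\gamma$ on the closure of $\mathcal P$. The minimax theorem gives a distribution $\mu$ on $H$ such that $E_{h\sim\mu}P(h\Delta c)\le\gamma$ for every $P\in\mathcal P$. Let $A$ be the set of points at which $h\sim\mu$ disagrees with $c$ with probability at least $\frac13$. By Markov's inequality, $v_{\mathcal P}(A)\le3\gamma$.

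Draw $13n$ hypotheses independently from $\mu$. At any $x\notin A$, the probability that at least half of them err is at most $e^{-13n/18}<2^{-n}$, by (F1). Hence some majority vote of $13n$ members of $H$ agrees with $c$ everywhere outside $A$. There are at most $|H|^{13n}$ such votes. ∎

All of our unlearnable classes will come from the following construction. Call a pair $(P,B)$ *$(\epsilon,\eta)$-diffuse* if $P(B)\ge\epsilon$ and $P(x)\le\eta$ for every $x\in B$.

**Proposition 6** *Let $s$ be a positive integer, $M=2^s$, and $\eta=\epsilon/(8s)$. Let $(P_1,B_1),\ldots,(P_M,B_M)$ be $(\epsilon,\eta)$-diffuse pairs, not necessarily distinct. Then there are sets $c_i\subseteq B_i$ such that*

$$\log L(\epsilon/4,\{c_1,\ldots,c_M\},\{P_1,\ldots,P_M\})\ge s-n-1.$$

**Proof:** Choose each $c_i$ independently and uniformly among the subsets of $B_i$. Say that $h\subseteq X$ *serves* $i$ if $d_{P_i}(h,c_i)\le\epsilon/4$.

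Fix $h$ and $i$, and put $\alpha=P_i(B_i)\ge\epsilon$. The variable $P_i((h\Delta c_i)\cap B_i)$ is a sum of independent fair bits with weights $P_i(x)$, $x\in B_i$. Its mean is $\alpha/2$, and the squares of the weights sum to at most $\eta\alpha$. By (F1), $h$ serves $i$ with probability at most $e^{-\alpha/(8\eta)}\le e^{-s}\le1/M$.

By (F2) and a union bound over all $h$, the probability that some $h$ serves at least $2^{n+1}$ indices is at most $2^{2^n}2^{1-2^{n+1}}<1$. Fix the $c_i$ so that this does not happen. Every index must be served by some member of a common $\frac\epsilon4$-cover, so such a cover has at least $M/2^{n+1}$ members. ∎

To contradict a bound with exponent $b$ from Proposition 3, we will always take

$$s=\lceil(4n/\epsilon)^b\rceil+n+2,\qquad\eta=\frac{\epsilon}{8s}.\tag{2}$$

Then $s$ and $1/\eta$ are polynomial, $s\ge1/\epsilon$, and $s-n-1>(4n/\epsilon)^b$.

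## 4 The Conjecture for a Convex Class of Distributions

**Definition 4 (Domination)** *A distribution $Q$* $(K,\epsilon)$-dominates *$P$ if $P(A)\le KQ(A)+\epsilon$ for all $A\subseteq X$. We always take $K\ge1$.*

**Definition 5 (Nearly Polyhedral Class)** *$\mathcal P$ is* nearly polyhedral *if for all $n$ and $\epsilon$ there are $P_1,\ldots,P_k\in\mathcal P_n$ and a $K$, with $\log k$ and $K$ polynomial, such that every $P\in\mathcal P_n$ is $(K,\epsilon)$-dominated by some member of $conv(P_1,\ldots,P_k)$.*

It is essential that the vertices belong to $\mathcal P_n$, since every class lies in the simplex of all distributions. There is a dual condition which is often easier to check. Call $\mathcal D\subseteq\mathcal P_n$ an *$(\epsilon,\eta)$-detector* if every set $A$ with $v_{\mathcal P_n}(A)>\epsilon$ has $P(A)>\eta$ for some $P\in\mathcal D$.

The following is our main result.

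**Theorem 1** *Let $\mathcal P$ be a convex class of distributions. The following are equivalent:*

*(i) The conjecture holds for $\mathcal P$.*

*(ii) For all $n$ and $\epsilon$, $\mathcal P_n$ has an $(\epsilon,\eta)$-detector of size $k$, with $1/\eta$ and $\log k$ polynomial.*

*(iii) $\mathcal P$ is nearly polyhedral.*

*(iv) Whenever $C$ has polynomial entropy for $\mathcal P$, the quantity $\log N(\epsilon,C_n,\rho_{\mathcal P_n})$ is polynomial.*

*Furthermore, the implications (i) $\Rightarrow$ (ii) $\Rightarrow$ (iii) hold without convexity.*

The main step is to construct a counterexample for any class which has no small detector. The entropy of this counterexample must be small under every distribution in the class, including those which play no part in the construction.

**Proposition 7** *Let $\mathcal P$ be any nonempty set of distributions on $X_n$, let $s\ge1/\epsilon$ be an integer, and put $\eta=\epsilon/(8s)$. At least one of the following holds:*

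*(a) $\mathcal P$ has an $(\epsilon,\eta)$-detector of size at most $2^{n+s+1}$.*

*(b) There is a class $C$ such that $\log N(\gamma,C,\mathcal P)\le4n+1/\gamma$ for all $\gamma>0$, while $\log L(\epsilon/4,C,\mathcal P)\ge s-n-1$.*

**Proof:** Put $M=2^s$, and say that $P$ *sees* $A$ if $P(A)>\eta$. Call a point $x$ *heavy* if some member of $\mathcal P$ sees $\{x\}$. Select one such member for each heavy point. Every set containing a heavy point is seen by one of these at most $2^n$ distributions.

Let $\mathcal A$ be the family of sets $A$ which contain no heavy point and have $v_{\mathcal P}(A)>\epsilon$. As long as $\mathcal A$ is nonempty and some $P\in\mathcal P$ sees at least a fraction $1/M$ of it, select $P$ and delete from $\mathcal A$ the sets it sees. Initially $|\mathcal A|<e^{2^n}$, so there are at most $M2^n$ such steps. If $\mathcal A$ becomes empty, the selected distributions satisfy (a).

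Otherwise we are left with a nonempty family $\mathcal A$ of which every $P\in\mathcal P$ sees a fraction less than $1/M$. Each $B\in\mathcal A$ forms an $(\epsilon,\eta)$-diffuse pair with some member of $\mathcal P$. In particular $2^n\ge|B|\ge\epsilon/\eta=8s$, and so

$$1/\eta=8s/\epsilon\le8s^2\le4^n.$$

By (F3), $\mathcal P$ therefore has a set of at most $2^{(3n+1)2^n}$ $\eta$-representatives.

Draw $B_1,\ldots,B_M$ independently and uniformly from $\mathcal A$, and put $t=2^{4n}$. By (F2), a given representative sees $B_i$ for at least $t$ indices $i$ with probability at most $2^{1-t}$. Since $t>1+(3n+1)2^n$, we can fix the $B_i$ so that this happens for no representative. Consequently,

$$|\{i:P(B_i)>2\eta\}|<2^{4n}\quad\text{for every }P\in\mathcal P.\tag{3}$$

Choose $P_i\in\mathcal P$ with $(P_i,B_i)$ diffuse, and let $C=\{c_1,\ldots,c_M\}$ be given by Proposition 6. This gives the lower bound in (b).

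For any $P\in\mathcal P$, the empty set together with the concepts $c_i$ whose indices are counted in (3) forms a $2\eta$-cover of $C$. Thus $\log N(\gamma,C,\mathcal P)\le4n$ for $\gamma\ge2\eta$. For $\gamma<2\eta$ we have $\log|C|\le s<1/\gamma$. ∎

**Proof of Theorem 1:** (i) $\Rightarrow$ (ii) Let $\mathcal F_n$ consist of all pairs $(C_n,\mathcal P_n)$ such that $\log N(\gamma,C_n,\mathcal P_n)\le4n+1/\gamma$ for all $\gamma$. It contains the pair with $C_n=\{\emptyset\}$. By (i), Proposition 3 applies and gives an exponent $b$. With $s$ and $\eta$ as in (2), alternative (b) of Proposition 7 is impossible. Alternative (a) is the required detector.

(ii) $\Rightarrow$ (iii) Let $P_1,\ldots,P_k$ be an $(\epsilon,\eta)$-detector, put $K=1/(\epsilon\eta)$, and fix $P\in\mathcal P_n$. Consider any $g:X\to[0,1]$. If $E_Pg>2\epsilon$, then $P(g>\epsilon)>\epsilon$. Hence $P_i(g>\epsilon)>\eta$ for some $i$, and $KE_{P_i}g\ge1\ge E_Pg$. In all cases, therefore,

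$$\min_{Q\in conv(P_1,\ldots,P_k)}(E_Pg-KE_Qg)\le2\epsilon.$$

By the minimax theorem, a single $Q$ in the polytope satisfies this inequality for all $g$. Taking $g$ to be an indicator function shows that $Q$ $(K,2\epsilon)$-dominates $P$. Since $\epsilon$ is arbitrary, (iii) follows.

(iii) $\Rightarrow$ (iv) Take $P_1,\ldots,P_k$ and $K$ from Definition 5. Put $\rho=\max_id_{P_i}$ and $\gamma=\epsilon/(12K)$. Domination gives $\rho_{\mathcal P_n}\le K\rho+\epsilon$, and convexity gives $conv(P_1,\ldots,P_k)\subseteq\mathcal P_n$. Writing $N=N(\gamma,C_n,\mathcal P_n)$, we obtain from Proposition 4

$$\log N(2\epsilon,C_n,\rho_{\mathcal P_n})\le\log N(12\gamma,C_n,\rho)\le(1+6\log N)\log^2(3kN^2).$$

The right side is polynomial if $C$ has polynomial entropy.

(iv) $\Rightarrow$ (i) This follows from (1) and Proposition 2. ∎

Convexity was used only to bound the entropy on the inscribed polytope. If $\mathcal P_n$ is a union of polynomially many convex sets, each member of its convex hull is a mixture of one member from each set, and Proposition 1 supplies this bound. Hence the theorem also holds for such unions.

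Some assumption of this kind is needed. Adding all point masses to a class makes it nearly polyhedral, but does not remove any counterexample.

We now apply the theorem to three kinds of classes.

**Noisy inputs and moment constraints.** Suppose an arbitrary distribution on $X_n$ is passed through a fixed noisy channel from $X_n$ to $X_n$. The possible output distributions form a polytope with at most $2^n$ vertices. Thus the conjecture holds for every channel. A single distribution, the class of all distributions, and the sphere $\{(1-\lambda)P_0+\lambda P\}$ of [13] are all special cases.

The conjecture also holds for any class defined by $r$ linear equations or non-strict inequalities, with $r$ polynomial in $n$. A vertex of such a class has at most $r+1$ points in its support, and is determined by its support and its tight constraints. So there are at most $2^{n(r+1)+r}$ vertices.

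**Bounded densities.** Let $1\le a(n)\le2^n$ be an integer, and let $\mathcal P_n$ consist of all $P$ with $\max_xP(x)\le1/a$. These classes run from all distributions, at $a=1$, to the uniform distribution alone, at $a=2^n$. *The conjecture holds iff $\min(a,2^n/a)$ is bounded by a polynomial in $n$.*

Indeed, $\mathcal P_n$ has at most $2^{na}$ vertices, and the uniform distribution $(2^n/a,0)$-dominates every member. This proves sufficiency.

For necessity, pass to a subsequence on which both $a$ and $2^n/a$ grow faster than every polynomial. Fix $\epsilon=\frac14$ and let $1/\eta$ be polynomial. Let $B$ contain each point independently with probability $2a/2^n$. For large $n$ we have $|B|\ge a$, and hence $v_{\mathcal P_n}(B)=1$, with probability at least $\frac12$. By (F1), any fixed $P\in\mathcal P_n$ has $P(B)>\eta$ with probability at most $e^{-a\eta^2/2}$. So a detector needs at least $\frac12e^{a\eta^2/2}$ members, and (ii) fails.

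**Limited independence.** Let $w(n)\le n/20$, and let $\mathcal P_n$ consist of the distributions under which every $w$ coordinates are independent fair bits. *The conjecture holds iff $w$ is bounded.*

For bounded $w$ there are polynomially many linear constraints. Otherwise, pass to a subsequence on which $w\to\infty$, and write $x=(y,z)$, where $y$ has $\ell=\lfloor n/2\rfloor$ bits. By the Gilbert-Varshamov bound, the space of $z$ contains a linear code of dimension at least $n/4$ and minimum distance greater than $w$. Its dual has at least $2^{n/4}$ cosets, and the uniform distribution on each coset is $w$-wise independent.

Choose a coset $\phi(y)$ independently and uniformly for each $y$, and put $B=\{(y,z):z\in\phi(y)\}$. The uniform distribution on $B$ lies in $\mathcal P_n$, so $v_{\mathcal P_n}(B)=1$.

Now fix $P\in\mathcal P_n$ and an integer $j$ with $2\le2j\le w$. A sum of $\ell$ fair signs which are $2j$-wise independent has $2j$-th moment at most $(2j\ell)^j$. Hence $P$ gives each value of $y$ probability at most $(2j/\ell)^j$. The mean of $P(B)$ is at most $2^{-n/4}$. For polynomial $1/\eta$ and large $n$, (F1) therefore gives

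$$\Pr\{P(B)>\eta\}\le\exp\left(-\tfrac12\eta^2(\ell/2j)^j\right).$$

Since $j$ can be any constant, (ii) fails.

## 5 The Conjecture for All Subclasses of a Class of Distributions

The conjecture may hold for a large class only because that class contains distributions under which few concept classes have small entropy. The class of all distributions is an example. It is therefore natural to ask when the conjecture holds for every subclass. This question can be answered without convexity.

**Theorem 2** *Let $\mathcal P$ be any class of distributions. The following are equivalent:*

*(i) The conjecture holds for every subclass of $\mathcal P$.*

*(ii) For all $n$ and $\epsilon$ there are distributions $Q_1,\ldots,Q_k$ and a $K$, with $\log k$ and $K$ polynomial, such that every $P\in\mathcal P_n$ is $(K,\epsilon)$-dominated by some $Q_j$.*

*(iii) Condition (ii) holds with each $Q_j$ an average of polynomially many members of $\mathcal P_n$.*

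*(iv) For all $n,\epsilon,\delta$ there is a function of $\mathrm{poly}(n,1/\epsilon,1/\delta)$ unlabeled samples which, for every $P\in\mathcal P_n$, outputs with probability greater than $1-\delta$ a distribution that $(K,\epsilon)$-dominates $P$. Here $K=K(n,\epsilon)$ is polynomial.*

Every member of a polytope with $r$ vertices is $(r,0)$-dominated by the average of the vertices. Thus (iii) says that $\mathcal P_n$ is dominated by a union of $2^{\mathrm{poly}}$ inscribed polytopes, each with polynomially many vertices. In this sense the theorem is a converse to the combination of Propositions 5 and 6 of [13].

For necessity, we show that a class with no short dominating list contains many distributions, each of which gives appreciable mass to only one of the concepts. A similar pattern underlies the counterexamples in [6, 12]. We find it by multiplicative weights updates with relative entropy as the potential, a device used for example in [9].

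**Proposition 8** *Let $\mathcal P$ be any nonempty set of distributions on $X_n$, let $s$ be a positive integer, and put $\eta=\epsilon/(8s)$. At least one of the following holds:*

*(a) There is a list of $k$ distributions, with $\log k$ bounded by a universal polynomial in $n,s,1/\epsilon$, such that every $P\in\mathcal P$ is $(2/\eta,2\epsilon)$-dominated by a member of the list.*

*(b) There are a nonempty $\mathcal P'\subseteq\mathcal P$ and a class $C$ with $|C|\le2^s$ such that $N(\eta,C,\mathcal P')\le2$, while $\log L(\epsilon/4,C,\mathcal P')\ge s-n-1$.*

**Proof:** Suppose (b) fails. Put $M=2^s$, $\tau=2^{-(n+2s+2)}$, and $\beta=\frac12\tau^{4n/\eta}$. We claim that for every finite nonempty $\mathcal E_0\subseteq\mathcal P$, some distribution $(2/\eta,\epsilon)$-dominates at least a fraction $\beta$ of $\mathcal E_0$.

Start with $\mathcal E=\mathcal E_0$ and $Q$ uniform. Suppose there is a set $A$ with $Q(A)\le\eta/2$ such that at least a fraction $\tau$ of the members $P$ of $\mathcal E$ have $P(A)>\eta$. Then keep only those members, and replace $Q$ by

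$$Q'(x)=Q(x)\frac{1+I_A(x)}{1+Q(A)}.$$

Repeat this step as long as possible.

Let $D(P\|Q)=\sum_xP(x)\ln(P(x)/Q(x))$. For each member that is kept,

$$D(P\|Q')=D(P\|Q)-P(A)\ln2+\ln(1+Q(A))\le D(P\|Q)-\eta(\ln2-\tfrac12).$$

Relative entropy is nonnegative and is initially at most $n\ln2$. Since $\mathcal E$ never becomes empty, the process stops after at most $4n/\eta$ steps. At that point $|\mathcal E|\ge2\beta|\mathcal E_0|$, and

$$Q(A)\le\eta/2\quad\Longrightarrow\quad|\{P\in\mathcal E:P(A)>\eta\}|<\tau|\mathcal E|.\tag{4}$$

For $P\in\mathcal E$, let $B_P=\{x:P(x)>(2/\eta)Q(x)\}$. Then $Q(B_P)\le\eta/2$. If $P(B_P)\le\epsilon$, then $Q$ $(2/\eta,\epsilon)$-dominates $P$. The claim follows if this is true of at least half of $\mathcal E$, so suppose that it is not.

Every point of $B_P$ has $Q(x)\le\eta/2$. Applying (4) to singletons, we see that at most a fraction $2^n\tau\le\frac14$ of the members $P$ have a point $x\in B_P$ with $P(x)>\eta$. Hence $(P,B_P)$ is $(\epsilon,\eta)$-diffuse for at least a quarter of $\mathcal E$.

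Draw $P_1,\ldots,P_M$ independently and uniformly from these members, and put $B_i=B_{P_i}$. For $j\ne i$, conditioning on $P_i$ and applying (4) gives $\Pr\{P_j(B_i)>\eta\}\le4\tau$. Since $4\tau M^2<1$, we can fix the $P_i$ so that

$$P_j(B_i)\le\eta\quad\text{for all }j\ne i.$$

Let $\mathcal P'=\{P_1,\ldots,P_M\}$ and take $C$ from Proposition 6. Under $P_j$, the two sets $\emptyset$ and $c_j$ form an $\eta$-cover of $C$. Thus (b) holds, contrary to assumption, and the claim is proved.

Now let $\mathcal R$ be a set of $\epsilon$-representatives from (F3). Apply the claim to $\mathcal R$, remove the dominated members, and repeat. This exhausts $\mathcal R$ using $k\le1+\beta^{-1}\ln|\mathcal R|$ distributions. We have

$$\log\beta^{-1}=1+\frac{4n}{\eta}(n+2s+2),\qquad\ln|\mathcal R|\le2^n\ln(2^n/\epsilon+1),$$

so $\log k$ is bounded as required. Passing from a representative to a distribution it represents adds at most $\epsilon$ to the error. This proves (a). ∎

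**Proof of Theorem 2:** (i) $\Rightarrow$ (ii) Let $\mathcal F_n$ consist of all pairs $(C_n,\mathcal P'_n)$ with $\emptyset\ne\mathcal P'_n\subseteq\mathcal P_n$ and $\log N(\gamma,C_n,\mathcal P'_n)\le1+1/\gamma$ for all $\gamma$. Proposition 3 gives an exponent $b$, and we choose $s$ and $\eta$ by (2). Since $s<1/\eta$, a pair as in alternative (b) of Proposition 8 would belong to $\mathcal F_n$ and violate the bound. Hence (a) holds for all $n$ and $\epsilon$.

(ii) $\Leftrightarrow$ (iii) Only the forward direction needs proof. Fix $Q=Q_j$, and let $\mathcal E$ be the set of members of $\mathcal P_n$ which it $(K,\epsilon)$-dominates. We may discard $Q$ if $\mathcal E$ is empty. For $P\in\mathcal E$ put $P^-(x)=\min(P(x),KQ(x))$. Domination gives $\sum_x(P(x)-P^-(x))\le\epsilon$.

Start with $g=0$. As long as some $P\in\mathcal E$ has $\sum_x\max(P^-(x)-g(x),0)>\epsilon$, select it and replace $g$ by $\max(g,P^-)$. Each step increases $\sum_xg(x)$ by more than $\epsilon$, and $g\le KQ$ throughout. So the selected distributions $P_1,\ldots,P_r$ satisfy $1\le r\le K/\epsilon$. When the process stops, every $P\in\mathcal E$ and every $A$ satisfy

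$$P(A)\le\sum_{x\in A}g(x)+2\epsilon\le\sum_{i\le r}P_i(A)+2\epsilon.$$

Thus the average of the $P_i$ $(K/\epsilon,2\epsilon)$-dominates all of $\mathcal E$.

(ii) $\Rightarrow$ (i) Any subclass $\mathcal P'$ inherits (ii), and so satisfies (iii). Take the resulting $K$ and $Q_1,\ldots,Q_k$, where each $Q_j$ is an average of at most $r$ members of $\mathcal P'_n$. An $\frac\epsilon K$-cover of $C_n$ under $Q_j$ is a $2\epsilon$-cover under every distribution that $Q_j$ $(K,\epsilon)$-dominates. Taking the union of these covers and using Proposition 1, we get

$$\log L(2\epsilon,C_n,\mathcal P'_n)\le\log k+r\log N(\epsilon/(2K),C_n,\mathcal P'_n).$$

This is polynomial if $C$ has polynomial entropy for $\mathcal P'$, and Proposition 2 applies.

(iv) $\Rightarrow$ (ii) Take $\delta=\frac12$ and list the at most $2^{nm}$ possible outputs, where $m$ is the sample size.

(ii) $\Rightarrow$ (iv) We select from the list by pairwise comparisons, in the manner of Yatracos [17]. Let $A_{ij}=\{x:Q_j(x)>(K/\epsilon)Q_i(x)\}$, so that $Q_i(A_{ij})\le\epsilon/K$. By (F1), with $O(\epsilon^{-2}\log(2k/\delta))$ samples the empirical measure $\hat P$ is within $\epsilon$ of $P$ on all these sets, with probability greater than $1-\delta$. Assume that this occurs.

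Output any $Q_l$ such that $\hat P(A_{lj})\le3\epsilon$ for all $j$. One exists, because a $Q_i$ which dominates $P$ has $P(A_{ij})\le2\epsilon$ for all $j$. For this $i$ we have $P(A_{li})\le4\epsilon$. Hence, for every $A$,

$$P(A)\le4\epsilon+P(A\setminus A_{li})\le5\epsilon+KQ_i(A\setminus A_{li})\le5\epsilon+(K^2/\epsilon)Q_l(A).$$

Replacing $\epsilon$ by $\epsilon/5$ completes the proof. ∎

Note the size of the gap in Proposition 8. If domination fails, then at the hard values of $n$ and $\epsilon$ a learner who is told the distribution has only two hypotheses to choose between. A learner who is not told needs more than polynomially many samples.

## 6 When Power Is Gained by Restricting the Distributions

Proposition 4 of [13] shows that restricting the distribution to a sphere makes no additional concept class learnable. The proof rests on the fact that every distribution is dominated by a member of the sphere. For convex classes we show that, apart from a small set of points whose labels can be memorized, domination is the only possible reason for such a result.

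**Theorem 3** *Let $\mathcal P$ and $\mathcal Q$ be convex classes of distributions. The following are equivalent:*

*(i) Every concept class which is polynomially learnable for $\mathcal P$ is polynomially learnable for $\mathcal Q$.*

*(ii) For all $n$ and $\epsilon$ there are a set $T\subseteq X_n$ and a $K\ge1$, with $|T|$ and $K$ polynomial, such that $v_{\mathcal Q_n}(A)\le Kv_{\mathcal P_n}(A)+\epsilon$ for every $A\subseteq X_n\setminus T$.*

**Proof:** (ii) $\Rightarrow$ (i) Let $C$ be polynomially learnable for $\mathcal P$. By Propositions 2 and 5, $C_n$ has an $\frac\epsilon K$-cover $G$ in $\rho_{\mathcal P_n}$ with $\log|G|$ polynomial. The sets $(g\setminus T)\cup S$, for $g\in G$ and $S\subseteq T$, form a $2\epsilon$-cover in $\rho_{\mathcal Q_n}$. There are at most $2^{|T|}|G|$ of them, so (1) and Proposition 2 apply.

(i) $\Rightarrow$ (ii) Call a collection $C_n$ *small* if $\log N(\gamma,C_n,\rho_{\mathcal P_n})\le1/\gamma$ for all $\gamma$. Every sequence of small collections is polynomially learnable for $\mathcal P$, and hence for $\mathcal Q$. By Proposition 3 there is a $b$ such that

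$$\log L(\epsilon,C_n,\mathcal Q_n)\le(n/\epsilon)^b\tag{5}$$

for all $n$, all $\epsilon$, and all small $C_n$.

Fix $n$ and $\epsilon$, and choose $s$ and $\eta$ by (2). Let $r$ be the least integer greater than $13n(6n/\eta)^b$. Then $r$ is polynomial and $r\ge s$. By (5) and Proposition 5, every small $C$ satisfies $\log N(\eta/2,C,\rho_{\mathcal Q})<r$. Note also that if $v_{\mathcal P}(A)\le1/r$, then any nonempty collection of at most $2^r$ subsets of $A$ is small.

Define

$$T=\{x:v_{\mathcal Q}(\{x\})>\eta\ \text{ and }\ v_{\mathcal P}(\{x\})\le r^{-2}\}.$$

If $T$ contained a set $A$ of $r$ points, the collection of all subsets of $A$ would be small. Its $2^r$ members would be pairwise more than $\eta$ apart in $\rho_{\mathcal Q}$, which is impossible. Hence $|T|<r$.

Now let $A\subseteq X\setminus T$, and suppose that $v_{\mathcal P}(A)\le r^{-2}$ while $Q(A)>\epsilon$ for some $Q\in\mathcal Q$. By the definition of $T$, the pair $(Q,A)$ is $(\epsilon,\eta)$-diffuse. Applying Proposition 6 to $2^s$ copies of this pair gives a small collection which violates (5) at accuracy $\epsilon/4$. Therefore every $A\subseteq X\setminus T$ has either $v_{\mathcal P}(A)>r^{-2}$ or $v_{\mathcal Q}(A)\le\epsilon$. This is (ii) with $K=r^2$. ∎

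Take $\mathcal Q$ to be the class of all distributions, for which polynomial learnability is equivalent to polynomial VC dimension [4]. Here $v_{\mathcal Q}(A)=1$ for every nonempty $A$. It follows that *a convex class $\mathcal P$ gives no gain over distribution-free learning iff there is a polynomial $p$ such that all but $p(n)$ points of $X_n$ satisfy $v_{\mathcal P_n}(\{x\})\ge1/p(n)$.*

## 7 Summary

For polynomial sample size on $\{0,1\}^n$, it was shown that metric entropy characterizes learnability for a convex class of distributions exactly when the class is nearly polyhedral. For an arbitrary class, it does so on every subclass exactly when a dominating distribution can be learned, or equivalently when the class is dominated by a union of $2^{\mathrm{poly}}$ small inscribed polytopes. We also determined when one convex class admits more learnable concept classes than another. These results give converses to the results of [13] on polytopes, unions, and spheres.

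Two questions are not settled here. First, our arguments lose factors polynomial in $n=\log|X|$. They do not give a classification for the original definition of [2], in which $X$ may be infinite and the sample size need only be finite. Second, for a general nonconvex class considered apart from its subclasses, we have a necessary condition (Theorem 1) and a sufficient one (Theorem 2), and these do not coincide.

We close with some related work. The nearest result in spirit is that of Blanchard, Shetty, and Rakhlin [3]. They showed that every class of finite VC dimension has finite common covers, and is learnable online, iff the class of distributions is uniformly dominated by a single measure. Their construction of this measure is a greedy one, similar to our proof that (ii) implies (iii) in Theorem 2. Their hypothesis concerns VC dimension rather than entropy, and their condition excludes the class of all distributions on an infinite domain. Dughmi and Pour [7] take a different approach to the failure of the conjecture. They ask the learner to match only those guarantees for a known distribution which can be certified from unlabeled samples.
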